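\documentclass[fleqn,12pt,letterpaper]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm,natbib}
\usepackage[margin=2.54cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mcle}{\hat{\theta}_{\mathrm{MCLE}}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\newcommand{\pto}{\overset{\mathbb{P}}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\numberwithin{equation}{section}

\begin{document}

\title{Three limits, one matrix:\\ A short proof of the asymptotic theory\\ for Gaussian composite likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the limit theorem of Bennedsen, Christensen, and Christensen for the maximum composite likelihood estimator of a stationary Gaussian process. Up to a negligible error, the cumulants of the score are determined by the traces of powers of one symmetric Toeplitz matrix. The standard and the borderline Gaussian limits then follow from the same Cauchy--Schwarz estimate, and the Rosenblatt limit follows from dominated convergence. No limit theorem for dependent variables is invoked. The argument gives root-$n$ normality whenever the long-run variance of the score is finite. It also corrects two hypotheses of the original statement, together with the sign and scale of the Rosenblatt limit. Examples show that the corrections are necessary.

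\bigskip \noindent \textbf{JEL Classification}: C13; C22; C58.

\medskip \noindent \textbf{Keywords}: Composite likelihood; cumulants; long memory; Rosenblatt distribution; Toeplitz matrices.
\end{abstract}

\thispagestyle{empty}
\pagebreak

\section{Introduction} \setcounter{page}{1}

Gaussian models for log-volatility are often built to have long memory \citep{cr98} or rough paths \citep{gjr18}. Their full likelihood is expensive to evaluate on high-frequency data, which makes the composite likelihood of \citet{lindsay88} attractive. \citet{bcc}, henceforth BCC, study the maximum composite likelihood estimator (MCLE) formed from finitely many tuples of lags, extending the pairwise theory of \citet{dy11}. Their main result, Theorem 2.2, describes three regimes. If the autocovariance function (ACF) decays like $h^{-\beta}$, the MCLE is root-$n$ normal for $\beta > 1/2$, normal with a rank-one covariance at a slower rate for $\beta = 1/2$, and asymptotically Rosenblatt for $\beta < 1/2$.

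BCC obtain consistency from the ergodic theorem and a uniform law of large numbers, and they expand the variance of the score with Isserlis' formula. Each regime is then referred to a different limit theorem: the first to \citet{bm83} and \citet{arcones94}, the second to \citet{hosking96}, and the third to \citet{beran13}. Much of the difficulty lies in those results.

The other routes that we know of also need substantial preparation. \citet{hk08} treat the sample autocovariances of linear processes by truncation and by convergence to double Wiener--It\^{o} integrals. Central limit theorems for Toeplitz quadratic forms are usually proved in the frequency domain \citep{ft87,avram88,gs90}; see the survey by \citet{gst14}. The recent proof of \citet{bbe26} combines Dirichlet kernel estimates with the fourth moment theorem. \citet{nn20} handle the borderline Breuer--Major setting with Malliavin calculus.

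In this paper, we derive consistency and all three limits from one observation. The score is a quadratic form with a banded matrix $B_{n}$. If $\Gamma_{n}$ is the covariance matrix of the data, then \emph{$B_{n} \Gamma_{n}$ coincides with a symmetric Toeplitz matrix outside a fixed number of rows}. Those rows are negligible as soon as the ACF tends to zero, however slowly. What remains is a calculation with a single sequence of real numbers. We need no Hermite expansion, stochastic integral, spectral density, or ergodic theorem. Nor do we need a separate argument that sample autocovariances at different lags share a common limit. Beyond elementary probability and linear algebra, the inputs are the method of moments and Potter's bound for slowly varying functions.

The individual devices are classical. The most closely related argument is that of \citet{rosenblatt61}, who found the non-central limit of a sum of squares by passing from cyclic sums to cyclic integrals; see also \citet{taqqu75}. The trace formula for cumulants and the idea of replacing a product of Toeplitz matrices by a single one go back at least to \citet{gs58}, and \citet{widom76} gives an exact formula for the boundary error. The splitting in \eqref{eq:split} below is familiar from proofs of the Breuer--Major theorem \citep[Chapter 7]{np12}. Our contribution is to make the Toeplitz replacement first, in the Frobenius norm and with no condition on the rate of decay, so that it serves every regime at once.

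Section \ref{sec:theory} sets out the framework and the results. It also records three points at which the printed statement of BCC must be corrected. Section \ref{sec:sv} specializes to their two volatility models, and Section \ref{sec:conclusion} concludes. Appendix \ref{app:proofs} holds the complete proof, while Appendix \ref{app:examples} justifies the corrections.

\section{Theoretical framework} \label{sec:theory}

\subsection{Stationary Gaussian processes}

Let $(Y_{t})_{t \in \R}$ be a stationary Gaussian process with ACF $\gamma_{h}$. As in the theorem of BCC, the mean is known to be zero. We observe $y_{i} = Y_{i \Delta}$ for $i = 1, \dots, n$, with $\Delta > 0$ fixed, and write $r_{l} = \gamma_{l \Delta}$ for $l \in \mathbb{Z}$.

\begin{assumption} \label{as:acf}
$r_{l} \to 0$ as $l \to \infty$.
\end{assumption}

The long memory regimes are defined by the condition
\begin{equation} \label{eq:memory}
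r_{l} \sim (l \Delta)^{-\beta} L_{\infty}(l \Delta), \quad l \to \infty,
\end{equation}
where $L_{\infty}$ is slowly varying at infinity (and, as usual, positive and measurable). This is implied by $\gamma_{h} \sim h^{-\beta} L_{\infty}(h)$, which is what BCC assume.

\begin{definition} \label{def:rosenblatt}
For $\beta \in (0,1/2)$ and $m \geq 2$, put $\sigma_{\beta} = [(1-2\beta)(1-\beta)/2]^{1/2}$ and
\begin{equation*}
I_{m}(\beta) = \int_{[0,1]^{m}} \prod_{i=1}^{m} |x_{i} - x_{i+1}|^{-\beta} \, \mathrm{d}x, \qquad x_{m+1} = x_{1}.
\end{equation*}
A standard Rosenblatt variable $Z_{\beta}$ has mean zero and cumulants $\kappa_{m}(Z_{\beta}) = 2^{m-1} (m-1)! \, \sigma_{\beta}^{m} I_{m}(\beta)$.
\end{definition}

This is the description in \citet[equations (3), (5), and (10)]{vt13} and in footnote 10 of BCC.\footnote{BCC write $Z_{2,H}(1)$ with $H = 1 - \beta/2$. If the Rosenblatt process is labeled by its own self-similarity index, the label is $1 - \beta$.}

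\subsection{Composite likelihood}

The ACF depends on a parameter $\theta \in \Theta \subset \R^{p}$. The sequence $(r_{l})$ and all expectations refer to the true value $\theta_{0}$. Let $Q$ be a finite collection of increasing tuples of integers, each starting at zero. For $k \in Q$, let $\bar{k}$ be its last entry, and set $d = \max_{k \in Q} \bar{k}$. The vector $y_{i}^{k} = (y_{i+j})_{j \in k}$ has Gaussian density $f_{k}(\cdot \,; \theta)$ and covariance matrix $\Sigma_{k}(\theta)$, whose entries we index by $j, j' \in k$. For $n > d$, the estimator $\mcle$ is any measurable maximizer over $\Theta$ of
\begin{equation*}
cl(\theta) = \sum_{k \in Q} \sum_{i=1}^{n - \bar{k}} \log f_{k}(y_{i}^{k}; \theta).
\end{equation*}

\subsection{Asymptotic theory}

\begin{assumption} \label{as:model}
$\Theta$ is compact, and each $\Sigma_{k}$ is continuous and positive definite on $\Theta$. For every $\theta \neq \theta_{0}$, there is a $k \in Q$ with $\Sigma_{k}(\theta) \neq \Sigma_{k}(\theta_{0})$.
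\end{assumption}

\begin{assumption} \label{as:smooth}
$\theta_{0}$ is interior to $\Theta$, each $\Sigma_{k}$ is twice continuously differentiable near $\theta_{0}$, and $H = - \sum_{k \in Q} \E \big[ \nabla_{\theta}^{2} \log f_{k}(y_{1}^{k}; \theta_{0}) \big]$ is invertible.
\end{assumption}

The identification condition follows from Assumption 2.2 of BCC, because equal covariance matrices give equal densities. The remaining conditions are either stated by BCC or spell out the standard regularity conditions on which their proof relies.

We start with the comparison that drives the paper. Given fixed symmetric matrices $A^{k} = (A^{k}_{jj'})_{j,j' \in k}$, $k \in Q$, define
\begin{equation} \label{eq:W}
W_{n} = \sum_{k \in Q} \sum_{i=1}^{n - \bar{k}} (y_{i}^{k})^{\top} A^{k} y_{i}^{k}, \qquad
c_{l} = \sum_{k \in Q} \sum_{j,j' \in k} A^{k}_{jj'} \, r_{l+j'-j}, \qquad
T_{n} = (c_{s-t})_{s,t=1}^{n}.
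\end{equation}
Since $r$ is even and $A^{k}$ is symmetric, $c$ is even and $T_{n}$ is symmetric. Throughout, $\| \cdot \|$ is the Frobenius norm.

\begin{lemma} \label{lem:toeplitz}
Let Assumption \ref{as:acf} hold, and let $a_{n} > 0$ satisfy $\sqrt{n} + \| T_{n} \| = O(a_{n})$. Then, for every $m \geq 2$,
\begin{equation*}
\kappa_{m}(W_{n} / a_{n}) = 2^{m-1} (m-1)! \, \frac{\tr (T_{n}^{m})}{a_{n}^{m}} + o(1).
\end{equation*}
\end{lemma}

The case $m = 2$ is enough for consistency.

\begin{theorem} \label{thm:lln}
Under Assumptions \ref{as:acf} -- \ref{as:model}, $\mcle \pto \theta_{0}$.
\end{theorem}

To state the limit laws, let $s_{n} = \nabla_{\theta} cl(\theta_{0})$ be the score, and define the $p$-vectors
\begin{equation*}
D^{k}_{jj'} = \nabla_{\theta} \big( \Sigma_{k}^{-1} \big)_{jj'}(\theta_{0}), \qquad
\Psi = \sum_{k \in Q} \sum_{j,j' \in k} D^{k}_{jj'}, \qquad
g_{l} = \sum_{k \in Q} \sum_{j,j' \in k} D^{k}_{jj'} \, r_{l+j'-j}.
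\end{equation*}

\begin{theorem} \label{thm:clt}
Let Assumptions \ref{as:acf} -- \ref{as:smooth} hold.
\begin{enumerate}
\item The limit $V = \lim_{n \to \infty} n^{-1} \E (s_{n} s_{n}^{\top})$ exists and is finite if and only if $\sum_{l} |g_{l}|^{2} < \infty$. In that case, $V = \frac{1}{2} \sum_{l \in \mathbb{Z}} g_{l} g_{l}^{\top}$ and
\begin{equation*}
\sqrt{n} \big( \mcle - \theta_{0} \big) \dto N \big( 0, H^{-1} V H^{-1} \big).
\end{equation*}
This applies whenever $\sum_{l} r_{l}^{2} < \infty$, and so in particular if $\sum_{l} |r_{l}| < \infty$ or if \eqref{eq:memory} holds with $\beta > 1/2$.

\item Let \eqref{eq:memory} hold with $\beta = 1/2$, and put $L_{\gamma}(n) = \sum_{l=1}^{n} L_{\infty}^{2}(l \Delta) / (l \Delta)$. If $L_{\gamma}(n) \to \infty$, then
\begin{equation*}
\sqrt{\frac{n}{L_{\gamma}(n)}} \big( \mcle - \theta_{0} \big) \dto H^{-1} \Psi \, N(0,1).
\end{equation*}
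Otherwise, $\sum_{l} r_{l}^{2} < \infty$ and part 1 applies.

\item Let \eqref{eq:memory} hold with $\beta \in (0,1/2)$. Then
\begin{equation*}
\frac{n^{\beta}}{\sqrt{L_{2}(n)}} \big( \mcle - \theta_{0} \big) \dto - H^{-1} \Psi \, Z_{\beta}, \qquad
L_{2}(n) = \frac{\Delta^{-2\beta} L_{\infty}^{2}(n)}{2 (1 - 2\beta)(1 - \beta)}.
\end{equation*}
\end{enumerate}
\end{theorem}

All three parts are read off from the sequence $(g_{l})$. In the first two, no single eigenvalue of $T_{n}$ matters on the scale of the normalization, so the cumulants beyond the second vanish. In the third, a rescaled $T_{n}$ approaches a multiple of the kernel $|x - x'|^{-\beta}$. The limits in parts 2 and 3 lie on a line because distant lags dominate and $g_{l} / r_{l} \to \Psi$.

\begin{remark}
BCC express $V$ as
\begin{equation*}
\frac{1}{4} \sum_{l \in \mathbb{Z}} \sum_{k,k' \in Q} \sum_{j_{1},j_{2} \in k} \sum_{j_{3},j_{4} \in k'} D^{k}_{j_{1}j_{2}} \big( D^{k'}_{j_{3}j_{4}} \big)^{\top} \big( r_{l+j_{1}-j_{3}} r_{l+j_{2}-j_{4}} + r_{l+j_{1}-j_{4}} r_{l+j_{2}-j_{3}} \big).
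\end{equation*}
This equals $\frac{1}{2} \sum_{l} g_{l} g_{l}^{\top}$. The two products contribute equally, since $D^{k'}_{j_{3}j_{4}} = D^{k'}_{j_{4}j_{3}}$. Replacing $l$ by $l + j_{3} - j_{2}$ turns the first into $r_{l+j_{1}-j_{2}} r_{l+j_{3}-j_{4}}$, and by Assumption \ref{as:acf} this shift changes the partial sums over $l$ by $o(1)$.
\end{remark}

\begin{remark} \label{rem:corrections}
Theorem \ref{thm:clt} departs from the printed statement of BCC in three places. Appendix \ref{app:examples} shows that the printed version fails in each of them.

(a) BCC allow $\int_{0}^{\infty} |\gamma_{h}| \mathrm{d}h < \infty$ as the hypothesis of part 1. The integral does not control the ACF on the sampling grid, and $V$ can be infinite. Our part 1 covers every case in which $V$ is finite, hence every case in which their conclusion is meaningful.

(b) BCC do not require $L_{\gamma}(n) \to \infty$ in part 2.

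(c) In part 3, BCC have a plus sign in the limit and use $4 L_{\infty}^{2}(n) / [(1 - 2\beta)(2 - \beta)]$ in place of $L_{2}(n)$. The order of their rate is correct. Under their normalization, the limit is $- \eta H^{-1} \Psi Z_{\beta}$ with $\eta = \Delta^{-\beta} [(2 - \beta) / (8 - 8\beta)]^{1/2}$.
\end{remark}

\section{Implications for stochastic volatility} \label{sec:sv}

We locate the two models of BCC within Theorem \ref{thm:clt}, taking Assumptions \ref{as:model} -- \ref{as:smooth} as given.

\subsection{The fOU process}

The fractional Ornstein-Uhlenbeck (fOU) process with Hurst exponent $\mathsf{H} \neq 1/2$ has an ACF that is asymptotic to a positive multiple of $(2 \mathsf{H} - 1) h^{2 \mathsf{H} - 2}$ \citep{ckm03}. For $\mathsf{H} = 1/2$, the decay is exponential. Parts 1, 2, and 3 therefore apply for $\mathsf{H} < 3/4$, $\mathsf{H} = 3/4$, and $\mathsf{H} > 3/4$, respectively. At the boundary, $L_{\gamma}(n)$ grows like $\log n$.

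\subsection{The Cauchy class}

The ACF of \citet{gs04} is $\gamma_{h} = \nu^{2} (1 + |h|^{2\alpha+1})^{-\beta/(2\alpha+1)}$. It satisfies \eqref{eq:memory} with $L_{\infty} = \nu^{2}$, whatever the roughness index $\alpha$. Thus, only correction (c) matters for this model, as for the fOU process. The empirical estimates of BCC fall under part 3. With their $\Delta = 1/12$, the factor $\eta$ is about $1.01$ at $\beta = 0.25$, which is typical of their realized variance series. It is about $0.66$ at $\beta = 0.10$, which is typical of their trading volume series.

\section{Conclusion} \label{sec:conclusion}

The asymptotic theory of the Gaussian MCLE reduces to the traces of powers of one Toeplitz matrix, and these can be evaluated directly in each memory regime. The reduction uses only that the tuples are fixed and that the ACF vanishes at infinity. Estimation of the mean and non-Gaussian data, which BCC discuss in remarks outside their theorem, are not treated here.

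\pagebreak

\appendix

\section{Mathematical proofs} \label{app:proofs}

We use three textbook facts. The letter $C$ denotes a constant that may change from line to line.

\begin{enumerate}
\item[(F1)] By the Cauchy--Schwarz inequality, $| \tr (M_{1} \cdots M_{m}) | \leq \| M_{1} \| \cdots \| M_{m} \|$ for $m \geq 2$. The same inequality for kernels on $[0,1]^{2}$ gives $I_{m}(b) \leq I_{2}(b)^{m/2} < \infty$ for $b \in (0,1/2)$.

\item[(F2)] If $\kappa_{m}(X_{n}) \to \kappa_{m}(X)$ and $| \kappa_{m}(X) | \leq m! \, C^{m}$ for all $m \geq 1$, then $X_{n} \dto X$. This is the method of moments \citep[Theorems 30.1 and 30.2]{billingsley95}. The growth condition holds for normal variables and, by (F1), for multiples of $Z_{\beta}$.

\item[(F3)] Under \eqref{eq:memory}, Potter's bound \citep[Theorem 1.5.6]{bgt89} gives, for each $\delta > 0$, an $l_{0}$ such that
\begin{equation*}
0 < r_{l} / r_{l'} \leq (1 + \delta) (l / l')^{-\beta} \max (l / l', l' / l)^{\delta}, \qquad l, l' \geq l_{0}.
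\end{equation*}
Exchanging $l$ and $l'$ gives a lower bound. Hence, $r_{l} / r_{l'} \sim (l / l')^{-\beta}$ uniformly as $l, l' \to \infty$ with $l / l'$ in a compact subset of $(0, \infty)$.
\end{enumerate}

\begin{proof}[Proof of Lemma \ref{lem:toeplitz}]
Let $y = (y_{1}, \dots, y_{n})^{\top}$ and $\Gamma_{n} = (r_{s-t})_{s,t=1}^{n}$. With $e_{1}, \dots, e_{n}$ the standard basis, $W_{n} = y^{\top} B_{n} y$ for the symmetric matrix
\begin{equation*}
B_{n} = \sum_{k \in Q} \sum_{i=1}^{n - \bar{k}} \sum_{j,j' \in k} A^{k}_{jj'} \, e_{i+j} e_{i+j'}^{\top}.
\end{equation*}
Thus, $W_{n}$ has the law of $\sum_{i} \lambda_{i} \xi_{i}^{2}$, where the $\lambda_{i}$ are the eigenvalues of $\Gamma_{n}^{1/2} B_{n} \Gamma_{n}^{1/2}$ and the $\xi_{i}$ are independent standard normal. As $\kappa_{m}(\xi_{1}^{2}) = 2^{m-1}(m-1)!$,
\begin{equation*}
\kappa_{m}(W_{n}) = 2^{m-1} (m-1)! \, \tr \big[ (B_{n} \Gamma_{n})^{m} \big].
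\end{equation*}
Multiplying out,
\begin{equation*}
(B_{n} \Gamma_{n})_{st} = \sum_{k \in Q} \sum_{j,j' \in k} A^{k}_{jj'} \, r_{s-t+j'-j} \, \mathbf{1} \{ 1 \leq s - j \leq n - \bar{k} \}.
\end{equation*}
For $d < s \leq n - d$, every indicator equals one and the entry is $c_{s-t}$. So $E_{n} = B_{n} \Gamma_{n} - T_{n}$ has at most $2d$ nonzero rows. Each of them is a linear combination of the vectors $(r_{s-t+j'-j})_{t=1}^{n}$ with coefficients $0$ or $-A^{k}_{jj'}$. Therefore,
\begin{equation*}
\| E_{n} \|^{2} \leq C \sum_{|l| \leq n+d} r_{l}^{2} = o(n) = o(a_{n}^{2}).
\end{equation*}
By (F1), every term in the expansion of $\tr [(T_{n} + E_{n})^{m}]$ that contains $E_{n}$ is $o(a_{n}^{m})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lln}]
With $S_{k} = n^{-1} \sum_{i=1}^{n - \bar{k}} y_{i}^{k} (y_{i}^{k})^{\top}$,
\begin{equation} \label{eq:criterion}
\frac{1}{n} cl(\theta) = - \frac{1}{2} \sum_{k \in Q} \Big[ (1 - \bar{k}/n) \log \det \big( 2 \pi \Sigma_{k}(\theta) \big) + \tr \big( \Sigma_{k}^{-1}(\theta) S_{k} \big) \Big].
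\end{equation}
Each entry of $n S_{k}$ is of the form $W_{n}$, and $\| T_{n} \| = o(n)$ because $c_{l} \to 0$. Lemma \ref{lem:toeplitz} with $a_{n} = n$ and $m = 2$ shows that the entries of $S_{k}$ have vanishing variance, so $S_{k} \pto \Sigma_{k}(\theta_{0})$.

The functions $\log \det \Sigma_{k}$ and $\Sigma_{k}^{-1}$ are bounded on $\Theta$. Hence, \eqref{eq:criterion} converges in probability, uniformly on $\Theta$, to the continuous function $M(\theta) = \sum_{k} \E \log f_{k}(y_{1}^{k}; \theta)$. The difference $M(\theta_{0}) - M(\theta)$ is a sum of Kullback--Leibler divergences, and it is positive for $\theta \neq \theta_{0}$ by Assumption \ref{as:model}. By compactness, it is bounded away from zero outside any neighborhood of $\theta_{0}$. The claim follows, since $M(\theta_{0}) - M(\mcle) \leq 2 \sup_{\Theta} | n^{-1} cl - M |$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
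\textit{Reduction to the score.} Differentiating \eqref{eq:criterion} twice shows in the same way that $n^{-1} \nabla^{2} cl \pto \nabla^{2} M$ uniformly on a small closed ball around $\theta_{0}$. The limit is continuous and equals $-H$ at $\theta_{0}$. With probability tending to one, $\mcle$ is a stationary point inside the ball. Integrating the Hessian along the segment from $\theta_{0}$ to $\mcle$ then gives
\begin{equation} \label{eq:linear}
\mcle - \theta_{0} = \big( H^{-1} + o_{\mathbb{P}}(1) \big) s_{n} / n.
\end{equation}
By Slutsky's theorem and the Cram\'{e}r--Wold device, it suffices to study $u^{\top} s_{n}$ for a fixed $u \in \R^{p}$. Differentiate \eqref{eq:criterion} once and use $\partial \log \det \Sigma = - \tr (\Sigma \, \partial \Sigma^{-1})$. In the notation of \eqref{eq:W},
\begin{equation*}
u^{\top} s_{n} = W_{n} - \E W_{n}, \qquad A^{k}_{jj'} = - \tfrac{1}{2} u^{\top} D^{k}_{jj'}, \qquad c_{l} = - \tfrac{1}{2} u^{\top} g_{l}.
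\end{equation*}
Under \eqref{eq:memory}, (F3) gives $r_{l+j} / r_{l} \to 1$ for each fixed $j$, so
\begin{equation} \label{eq:ratio}
c_{l} / r_{l} \to \psi \equiv - \tfrac{1}{2} u^{\top} \Psi, \qquad l \to \infty.
\end{equation}

\medskip \noindent \textit{The Gaussian limits.} Put $F(x) = \sum_{|l| \leq x} c_{l}^{2}$. Suppose that $\ell_{n} > 0$ is bounded away from zero and that, for some $v \in [0, \infty)$,
\begin{equation} \label{eq:slow}
F(\epsilon n) / \ell_{n} \to v \quad \text{for every } \epsilon \in (0,1].
\end{equation}
Take $a_{n} = \sqrt{n \ell_{n}}$. Since
\begin{equation} \label{eq:sandwich}
(1 - \epsilon) n F(\epsilon n) \leq \| T_{n} \|^{2} = \sum_{|l| \leq n} (n - |l|) c_{l}^{2} \leq n F(n),
\end{equation}
we have $\tr (T_{n}^{2}) / a_{n}^{2} \to v$. The spectral radius $\varrho_{n}$ of $T_{n}$ is at most its largest absolute row sum. Applying Cauchy--Schwarz separately to $|l| \leq \epsilon n$ and to $\epsilon n < |l| \leq n$,
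\begin{equation} \label{eq:split}
\varrho_{n} \leq \sum_{|l| \leq n} |c_{l}| \leq \sqrt{(2 \epsilon n + 1) F(n)} + \sqrt{2n \big( F(n) - F(\epsilon n) \big)}.
\end{equation}
Thus, $\limsup \varrho_{n} / a_{n} \leq \sqrt{2 \epsilon v}$ for every $\epsilon$, which means $\varrho_{n} = o(a_{n})$. As $T_{n}$ is symmetric, $| \tr (T_{n}^{m}) | \leq \varrho_{n}^{m-2} \| T_{n} \|^{2} = o(a_{n}^{m})$ for $m \geq 3$. Lemma \ref{lem:toeplitz} and (F2) give
\begin{equation*}
\var (u^{\top} s_{n} / a_{n}) \to 2v \qquad \text{and} \qquad u^{\top} s_{n} / a_{n} \dto N(0, 2v).
\end{equation*}

For part 1, let $\sum_{l} |g_{l}|^{2} < \infty$. Then \eqref{eq:slow} holds with $\ell_{n} = 1$ and $2v = \frac{1}{2} \sum_{l} (u^{\top} g_{l})^{2}$, which yields both the formula for $V$ and the limit law. If instead $\sum_{l} |g_{l}|^{2} = \infty$, then $F$ is unbounded for some $u$, and $\| T_{n} \|^{2} / n \to \infty$ by \eqref{eq:sandwich}. Lemma \ref{lem:toeplitz} with $a_{n} = \| T_{n} \|$ shows that $\var (u^{\top} s_{n}) / n \to \infty$.

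For part 2, put $R(x) = \sum_{1 \leq l \leq x} r_{l}^{2}$. By \eqref{eq:memory}, $R$ is bounded if $L_{\gamma}$ is. If $L_{\gamma}(n) \to \infty$, then $R(n) \sim L_{\gamma}(n)$, and $F(x) / R(x) \to 2 \psi^{2}$ by \eqref{eq:ratio}. For $\epsilon \in (0,1)$, (F3) gives
\begin{equation*}
R(n) - R(\epsilon n) \sim r_{n}^{2} \sum_{\epsilon n < l \leq n} \frac{n}{l} \sim n r_{n}^{2} \log (1 / \epsilon).
\end{equation*}
The left-hand side is at most $R(n)$ and $\epsilon$ is arbitrary, so $n r_{n}^{2} = o(R(n))$. The same display now gives $R(\epsilon n) \sim R(n)$. Hence, \eqref{eq:slow} holds with $\ell_{n} = L_{\gamma}(n)$ and $2v = 4 \psi^{2} = (u^{\top} \Psi)^{2}$, as required.

\medskip \noindent \textit{The Rosenblatt limit.} Take $a_{n} = n r_{n}$ and $K_{n}(x,x') = c_{l} / r_{n}$, where $l = \lceil nx \rceil - \lceil nx' \rceil$ and $x, x' \in (0,1]$. Since $K_{n}$ is constant on squares of side $1/n$,
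\begin{equation} \label{eq:cyclic}
\frac{\tr (T_{n}^{m})}{a_{n}^{m}} = \int_{(0,1]^{m}} \prod_{i=1}^{m} K_{n}(x_{i}, x_{i+1}) \, \mathrm{d}x, \qquad x_{m+1} = x_{1}.
\end{equation}
By \eqref{eq:ratio} and (F3), $K_{n}(x,x') \to \psi |x - x'|^{-\beta}$ for $x \neq x'$. To dominate the integrand, fix $b \in (\beta, 1/2)$ and apply (F3) with $\delta = b - \beta$:
\begin{equation} \label{eq:potter}
r_{l} / r_{n} \leq C (n / l)^{b}, \qquad l_{0} \leq l \leq n.
\end{equation}
By \eqref{eq:ratio}, $|c_{l}| \leq C r_{\max(|l|, l_{0})}$ for all $l$. Also, $n |x - x'| \leq |l| + 1 \leq 2 \max(|l|, l_{0})$. Consequently, $|K_{n}(x,x')| \leq C |x - x'|^{-b}$ for $n \geq l_{0}$. Since $I_{m}(b) < \infty$, dominated convergence shows that \eqref{eq:cyclic} tends to $\psi^{m} I_{m}(\beta)$ for every $m \geq 2$.

The case $m = 2$ gives $\| T_{n} \| = O(a_{n})$, and \eqref{eq:potter} with $l = l_{0}$ gives $\sqrt{n} \leq n^{1-b} = O(a_{n})$. So Lemma \ref{lem:toeplitz} applies, and the cumulants of $u^{\top} s_{n} / a_{n}$ converge to those of $\psi Z_{\beta} / \sigma_{\beta}$. By (F2) and \eqref{eq:linear},
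\begin{equation*}
\frac{2 \sigma_{\beta}}{r_{n}} \big( \mcle - \theta_{0} \big) \dto - H^{-1} \Psi \, Z_{\beta}.
\end{equation*}
Finally, $2 \sigma_{\beta} / r_{n} \sim n^{\beta} / \sqrt{L_{2}(n)}$, because $L_{\infty}(n \Delta) \sim L_{\infty}(n)$.
\end{proof}

\section{The need for the corrections} \label{app:examples}

This appendix supports Remark \ref{rem:corrections} and plays no role in the proofs. Take $\Delta = 1$ and $Q = \{ (0) \}$, and let the variance $\theta = \gamma_{0}$ be the only unknown parameter, with $\theta_{0}$ interior to a compact interval $\Theta \subset (0, \infty)$. Then $H = 1 / (2 \theta_{0}^{2})$, $\Psi = - 1 / \theta_{0}^{2}$, and $g_{l} = \Psi r_{l}$. In particular, $H^{-1} \Psi = -2$.

\medskip \noindent \textit{(a) An integrable ACF without the root-$n$ rate.} Let
\begin{equation*}
\gamma_{h} = \int_{0}^{1} x^{-3/4} e^{-x|h|} \exp \big( - x^{-2} \sin^{2} (\pi h) \big) \, \mathrm{d}x.
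\end{equation*}
The factor $e^{-x|h|}$ is positive definite in $h$. So is the last factor, being a power series in $\cos (2 \pi h)$ with nonnegative coefficients. Hence, $\gamma$ is an ACF. By dominated convergence, it is continuous and vanishes at infinity. Since $| \sin (\pi h) | \geq 2 |h|$ for $|h| \leq 1/2$, the last factor integrates to at most $x$ over any unit interval, and
\begin{equation*}
\int_{0}^{\infty} |\gamma_{h}| \, \mathrm{d}h \leq \int_{0}^{1} x^{-3/4} \frac{x}{1 - e^{-x}} \, \mathrm{d}x < \infty.
\end{equation*}
On the grid, however, $r_{l} = \int_{0}^{1} x^{-3/4} e^{-xl} \mathrm{d}x \sim \Gamma(1/4) \, l^{-1/4}$. By part 3 of Theorem \ref{thm:clt}, the estimation error has order $n^{-1/4}$ and a non-normal limit.

\medskip \noindent \textit{(b) A borderline ACF with bounded $L_{\gamma}$.} The function $\gamma_{h} = (e + |h|)^{-1/2} / \log (e + |h|)$ is convex on $[0, \infty)$ and decreases to zero, so it is an ACF by P\'{o}lya's criterion. Take $L_{\infty}(h) = h^{1/2} \gamma_{h}$, so that $L_{\gamma}(\infty) = \sum_{l \geq 1} r_{l}^{2} < \infty$. By part 1, the limit of $\sqrt{n / L_{\gamma}(n)} (\mcle - \theta_{0})$ has variance $4 + 2 r_{0}^{2} / L_{\gamma}(\infty)$. The printed statement gives $4$.

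\medskip \noindent \textit{(c) The sign and scale.} For $\beta < 1/2$, the limit under the normalization of BCC is $2 \eta Z_{\beta}$, where now $\eta^{2} = (2 - \beta) / (8 - 8\beta) < 1$. It has variance $4 \eta^{2}$ and a positive third cumulant. The printed limit is $-2$ times a standard Rosenblatt variable, which has variance $4$ and a negative third cumulant.

\end{document}
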